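# Flocking without net attraction in the Cucker–Smale model with attractive-repulsive interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a Cucker–Smale system whose interaction is alternately attractive and repulsive can flock when attraction does not prevail. We prove that it can. For every number $N\ge3$ of agents and every dimension, we construct a smooth positive influence function and a periodic switching with equal attractive and repulsive times, for which an open set of initial data flocks at the exact rate $1/t$. The influence function can be taken uniformly close to any prescribed positive, bounded, smooth one. The same data flock under suitable switchings in which the repulsive time eventually exceeds the attractive time by more than any given sublinear function. Conversely, suppose that the influence function is locally Lipschitz and that the excess of attraction over all time intervals is bounded. Then the number three, the rate $1/t$ and the sublinear excess of repulsion cannot be improved.

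## 1 Introduction

The Hegselmann–Krause model [12] and the Cucker–Smale model [9] are two basic descriptions of how agreement arises in a multiagent system. In the first one the agents average their opinions, and in the second one their velocities. If the influence function is nonincreasing and not integrable, every solution of the Cucker–Smale model flocks [11].

Flocking survives many defects of the interaction. Communication failures have been treated under persistent excitation conditions in [2, 4], and under decaying excitation in [5]. There the weights may vanish, but they are never negative. Attractive and repulsive couplings combined with Rayleigh friction are considered in [10].

The work closest to ours is that of Continelli and Pignotti [8], who multiply the whole interaction by a weight $\alpha(t)\in\{-1,1\}$. Their flocking theorem assumes, among other things, that the repulsive intervals have finite total length. Its proof offsets the growth of the velocity diameter in the repulsive intervals against its decay in the attractive ones.

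Any comparison of this kind needs
$$A(t):=\int_0^t\alpha(s)\,ds\longrightarrow+\infty .$$
Apart from trivial data, this condition is necessary when the influence function is constant. It is also necessary for the Hegselmann–Krause model with a Lipschitz influence function (Remark 2.4). As far as we know, it has not been asked whether it is necessary for the Cucker–Smale model.

We show that it is not. For suitable influence functions, one fixed periodic weight with zero mean makes an open set of data flock, and flocking remains possible when $A(t)\to-\infty$ sublinearly. The mechanism is nonlinear. The shape of the group moves forever along a closed geodesic of an affine connection produced by the switching. In the periodic case, each turn reduces the relative velocities by an almost constant factor. We also prove general restrictions that match the construction.

Some of the ideas have precedents in other fields. Stabilization by inputs with zero mean is the subject of vibrational control (see [3], and [14] for networks). Here, however, the linearized velocity equation at every aligned state is exactly neutral over a period. Changes of stability caused by alternating non-hyperbolic maps are known as Parrondo's dynamic paradox [6]. Geodesics of connections have been used to study maps tangent to the identity by Abate and Tovena [1], and in the work of Buff and Raissy on spiralling domains. The chains of chords in Section 5 recall John's treatment of the Dirichlet problem for the wave equation [13].

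In Section 2 we introduce the model and state the two theorems. Section 3 contains preliminary results, including the averaged system, and Section 4 proves the general restrictions. In Section 5 we construct a closed geodesic for a particular equation in the plane. In Section 6 we deduce that the averaged system has a stable periodic orbit. Section 7 proves the flocking theorem.

## 2 The Cucker–Smale model without net attraction

Let $x_i(t),v_i(t)\in\mathbb R^d$, $i=1,\dots,N$, be the positions and velocities of $N\ge2$ agents. They obey
$$\dot x_i=v_i,\qquad \dot v_i=\frac{\alpha(t)}{N-1}\sum_{j\ne i}\psi(|x_i-x_j|)(v_j-v_i).\tag{2.1}$$
The influence function $\psi:[0,\infty)\to(0,\infty)$ is bounded and locally Lipschitz. The weight $\alpha$ equals $1$ on $(t_{2n},t_{2n+1})$ and $-1$ on $(t_{2n+1},t_{2n+2})$, where $0=t_0<t_1<\cdots$ and $t_n\to\infty$. This is the system analyzed in [8, Sections 6–7], where the factor $v_j-v_i$ is misprinted as $x_j-x_i$ in the statement of the model. We set
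$$d_X(t)=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t)=\max_{i,j}|v_i(t)-v_j(t)|.$$

**Definition 2.1.** A solution exhibits *asymptotic flocking* if $d_X$ is bounded and $d_V(t)\to0$.

**Definition 2.2.** The weight has *no net attraction* if
$$\sup_{0\le s\le t}\,\bigl(A(t)-A(s)\bigr)<\infty.\tag{2.2}$$

A *balanced block* is a step function $\alpha_0:[0,P]\to\{-1,1\}$ with zero integral. Given nonnegative numbers $\rho=(\rho_n)_{n\ge0}$, let $\alpha_\rho$ be the weight consisting of the block, a repulsive interval of length $\rho_0$, the block again, a repulsive interval of length $\rho_1$, and so on. Every such weight satisfies (2.2). For $\rho\equiv0$ it is periodic with zero mean.

Our main result is the following.

**Theorem 2.1.** *Let $N\ge3$, $d\ge1$ and $\delta>0$, and let $\psi_0$ be a positive, bounded, smooth function on $[0,\infty)$. There exist a positive smooth function $\psi$ with $\|\psi-\psi_0\|_\infty<\delta$, a balanced block, a number $\bar\rho>0$ and a nonempty open set $\Omega\subset\mathbb R^{2Nd}$ with the following properties.*

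*For every nonincreasing sequence $\rho_n\in[0,\bar\rho]$, the weight $\alpha=\alpha_\rho$ satisfies $t_{n+1}-t_n<\delta$ for all $n$, and every solution of (2.1) starting in $\Omega$ satisfies:*

1. *$d_X$ is bounded;*
2. *$d_V(t)\to0$ if and only if $\rho_n\to0$;*
3. *if $\rho\equiv0$, there are $c,C>0$ such that $\dfrac c{1+t}\le d_V(t)\le\dfrac C{1+t}$ for all $t\ge0$.*

*If $d\ge2$ and $\psi_0$ is nonincreasing, then $\psi$ can be chosen nonincreasing.*

The second theorem holds for every influence function in our class.

**Theorem 2.2.** *Assume (2.2), and consider a solution of (2.1) with $d_V(0)>0$ and $d_X$ bounded. Then:*

1. *$d_V(t)\ge c/(1+t)$ for some $c>0$;*
2. *the initial states $(x_i(0),v_i(0))$ take at least three distinct values, so that $N\ge3$;*
3. *if $d_V(t)\to0$, then $A(t)=o(t)$.*

**Remark 2.3.** The last conclusion is sharp. Given $0\le\omega(t)=o(t)$, take in Theorem 2.1
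$$\rho_n=\min\Bigl\{\bar\rho,\ (n+1)^{-1/2}+2(P+\bar\rho)\sup_{t> nP}\frac{\omega(t)}t\Bigr\}.$$
During block $n$ and the repulsive interval after it, we have $nP\le t\le(n+1)(P+\bar\rho)$ and $-A(t)\ge n\rho_n-P$. Hence $A(t)\le-\omega(t)$ for large $t$, and all data in $\Omega$ flock. The choice $\rho_n\equiv\bar\rho$ gives instead a periodic weight with negative mean under which the group never disperses.

**Remark 2.4.** Nothing similar happens for the Hegselmann–Krause model of [8] with a positive, bounded, Lipschitz influence function. By uniqueness, its solutions are $X(A(t))$, where $X$ solves the model with $\alpha\equiv1$. The diameter of a nontrivial $X$ is positive and nonincreasing, so consensus requires $A(t)\to+\infty$.

**Remark 2.5.** By Theorem 2.2(2), flocking without net attraction never holds for all initial data. Our set $\Omega$ consists of data with small diameters, and both $\psi$ and the block are constructed for the given $N$ and $d$. We do not know whether one can take $\psi(r)=(1+r^2)^{-\beta}$ exactly, a block with a single switch, or a monotone $\psi$ when $d=1$.

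## 3 Preliminaries

The mean velocity is conserved. After subtracting the means, we regard $x$ and $v$ as elements of $E^d$, where $E=\{\xi\in\mathbb R^N:\sum_i\xi_i=0\}$. Operators on $E$ act on $E^d$ componentwise. With $e_i$ the canonical basis of $\mathbb R^N$, system (2.1) becomes
$$\dot x=v,\qquad\dot v=-\alpha L(x)v,\qquad L(x)=\frac1{N-1}\sum_{i<j}\psi(|x_i-x_j|)\,(e_i-e_j)^{\otimes2}.$$
The operator $L(x)$ is symmetric and positive definite on $E$.

**Lemma 3.1.** *Let $b(t)$ be a Lipschitz scalar function, $L=L(x(t))$ and $z=e^{bL}v$. Then, almost everywhere,*
$$\dot z=(\dot b-\alpha)Lz+\Bigl(\int_0^{b}e^{sL}\dot Le^{-sL}\,ds\Bigr)z.$$

*Proof.* For fixed $b$, Duhamel's formula gives $\frac d{dt}e^{bL}=\int_0^be^{sL}\dot Le^{(b-s)L}ds$. The product rule gives the claim. ∎

We now choose the block. Fix $\lambda,\ell>0$. Let $\alpha_0$ follow the word
$$(+\,+\,-)^m\,(+\,-)^{m'}\,(+\,-\,-)^m,$$
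where each sign lasts a time $\ell$. This block is balanced. Summing geometric series, we find
$$Z(s):=\int_0^Pe^{-sA(t)}dt=c_1(s)(1-e^{-sm\ell})+m'c_2(s)e^{-sm\ell}.$$
Here $c_1,c_2$ are holomorphic near $\lambda$, positive at $\lambda$, and independent of $m,m'$. We take
$$m'=\lfloor c_1(\lambda)e^{\lambda m\ell}/c_2(\lambda)\rfloor,\qquad \eta=2/(m\ell).$$
Then, as $m\to\infty$,
$$Z(\lambda+\eta z)\to c_1(\lambda)(1+e^{-2z})=2c_1(\lambda)e^{-z}\cosh z,\tag{3.1}$$
locally uniformly in $z\in\mathbb C$.

Let $\phi$ be a bounded smooth function on $[0,\infty)$, of either sign, which is constant near $0$. For large $m$, the function
$$\psi=\tfrac{N-1}N\lambda+(N-1)\eta\phi\tag{3.2}$$
is positive, and
$$L=\lambda I+\eta H,\qquad H(x)=\sum_{i<j}\phi(|x_i-x_j|)(e_i-e_j)^{\otimes2}.$$
Let $z_a$ and $\Pi_a$ be the eigenvalues and spectral projections of $H(x)$. Write $H'[u]$ for the derivative of $H$ at $x$ in the direction $u$. We define
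$$B(x,u)=\sum_{a,b,c}G(z_a,z_b,z_c)\,\Pi_aH'[\Pi_cu]\,\Pi_b,\qquad G(a,b,c)=\frac{\sinh(a-b)}{a-b}\,\frac{\sinh(a-c)}{\cosh b\,\cosh c}.\tag{3.3}$$
All divided differences are extended by continuity. The operator $B$ is linear in $u$. It is smooth in $x$, even where eigenvalues cross, because
$$B=\frac12\int_{-1}^1e^{sH}\bigl(\sinh H\;H'[u]-\cosh H\;H'[(\tanh H)u]\bigr)e^{-sH}ds\;(\cosh H)^{-1}.$$
We will use the identities
$$G(a,b,a)=0,\qquad G(a,a,c)=\tanh a-\tanh c.\tag{3.4}$$

The next result shows that each block is approximately an Euler step of the *averaged system*
$$\dot x=p,\qquad\dot p=(I+B(x,p))p.\tag{3.5}$$

**Proposition 3.2.** *Let $\psi$ be given by (3.2), let $\mathcal K\subset E^d\times E^d$ be compact, and let $\delta_0>0$. For every sufficiently large $m$ there is $h_0\in(0,\delta_0)$ with the following property. Suppose that*
$$0<h\le h_0,\qquad0\le e^{\lambda\rho}-1\le h,\qquad h^+=\frac{e^{\lambda\rho}h}{1+h}.$$
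*Let one block, followed by repulsion for a time $\rho$, carry $(x,v)$ to $(x^+,v^+)$. Write $Z(L(x))v=hp$ and $Z(L(x^+))v^+=h^+p^+$. If $(x,p)\in\mathcal K$, then*
$$x^+=x+h(I+\mathcal E)p,\qquad p^+=p+h\bigl(I+B(x,p)+\mathcal E'\bigr)p,\tag{3.6}$$
*where $\mathcal E,\mathcal E'$ are operators on $E$ of norm at most $\delta_0$.*

*Proof.* The constants in $O(\cdot)$ may depend on $m$. Apply Lemma 3.1 with $b=A$, so that $z$ equals the velocity at both ends of the block. During the block, $x(t)=x+O(h)$ and $z(t)=(I+O(h))v$. With $L,L'$ evaluated at $x$, the state at the end of the block is therefore
$$\tilde x=x+(Z(L)+O(h))v,$$
$$\tilde v=\Bigl(I+\int_0^P\!\!\int_0^{A(t)}e^{sL}L'[e^{-A(t)L}v]e^{-sL}\,ds\,dt+O(h^2)\Bigr)v.$$
Put $u=Z(L)v$, $\lambda_a=\lambda+\eta z_a$ and $Z_a=Z(\lambda_a)>0$. The double integral equals
$$\sum_{a,b,c}\frac{Z(\lambda_b+\lambda_c-\lambda_a)-Z_c}{(\lambda_a-\lambda_b)Z_c}\,\Pi_aL'[\Pi_cu]\Pi_b .$$
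Moreover,
$$Z(L(\tilde x))=Z(L)+\sum_{a,b}\frac{Z_a-Z_b}{\lambda_a-\lambda_b}\,\Pi_aL'[u]\Pi_b+O(h^2).$$
Multiplying these expansions gives $Z(L(\tilde x))\tilde v=(I+B_m(x,u)+O(h^2))u$. Here $B_m$ is defined as in (3.3), with $G$ replaced by
$$G_m(z_a,z_b,z_c)=\frac1{z_a-z_b}\Bigl(\frac{Z_a\,Z(\lambda_b+\lambda_c-\lambda_a)}{Z_bZ_c}-1\Bigr).$$
We have
$$\cosh a\cosh(b+c-a)-\cosh b\cosh c=\sinh(a-b)\sinh(a-c).$$
Thus the holomorphic convergence (3.1) gives $G_m\to G$ on compact subsets of $\mathbb R^3$, and $B_m\to B$ uniformly on $\mathcal K$.

The subsequent repulsion lasts a time $\rho\le h/\lambda$. It displaces $x$ by an operator of norm $O(h)$ applied to $u$, and it multiplies $Z(L)v$ by $e^{\lambda\rho}(e^{\eta\rho H}+O(h^2))$. Hence
$$x^+=x+h(I+O(h))p,\qquad p^+=(1+h)\,e^{\eta\rho H}\bigl(I+hB_m(x,p)+O(h^2)\bigr)p.$$
Finally, $\|e^{\eta\rho H}-I\|\le C\eta h$ with $C$ independent of $m$. We conclude by choosing first $m$ large and then $h_0$ small. ∎

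We end the section with some terminology. Consider an equation $\ddot y=\Gamma(y,\dot y)$, with $\Gamma$ quadratic in $\dot y$. In terms of the arclength $s$ and the direction $\tau=\dot y/|\dot y|$, it reads
$$y'=\tau,\qquad\tau'=\Gamma(y,\tau)-\langle\Gamma(y,\tau),\tau\rangle\tau,\tag{3.7}$$
together with $(\log|\dot y|)'=\langle\Gamma(y,\tau),\tau\rangle$. A periodic orbit of (3.7) is a *closed geodesic*. Its *multipliers* are the eigenvalues of its linearized Poincaré map. One turn multiplies the speed by
$$\mu=\exp\oint\langle\Gamma(y,\tau),\tau\rangle\,ds.$$

We also use the *rotation number* of a real scalar linear second order equation with periodic coefficients, namely the mean number of zeros per period of a nontrivial solution. It is independent of the solution and continuous in the coefficients (see [7] for rotation numbers and the Sturm and Floquet theories). If the multipliers are real, a Floquet solution has a periodic set of zeros, so the rotation number is an integer. Thus a continuous one-parameter family with nonconstant rotation number contains an equation with nonreal multipliers.

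## 4 Proof of Theorem 2.2

Let $D(t)=-\min_{[0,t]}A$ and $b=A+D$. Then $D$ is nondecreasing, and $b$ is nonnegative and bounded by (2.2). Therefore $z=e^{bL}v$ satisfies $|z|\asymp d_V$, where $\asymp$ denotes comparability up to positive constants. It never vanishes, because $v$ solves a linear equation.

Since $d_X$ is bounded, we have $L\ge cI$ and $\|\dot L\|\le C|z|$. Lemma 3.1 yields
$$\frac d{dt}\log|z|\ge c\dot D-C|z|.\tag{4.1}$$
In particular $\frac d{dt}|z|^{-1}\le C$, which proves (1).

Suppose that the initial states take only two values. By uniqueness, the agents form two groups with identical states for all times. Their relative velocity $w$ solves $\dot w=-\frac N{N-1}\alpha\psi\,w$, so it is a positive multiple of $w(0)$. Their relative displacement thus has length $\int_0^td_V$, which is unbounded by (1). This contradiction proves (2).

If $d_V\to0$, integrating (4.1) gives $cD(t)\le C+C\int_0^t|z|=o(t)$. Since $A=b-D$, we obtain (3). ∎

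## 5 A particular equation in the plane

From now on $N\ge3$ and $M=N-2$. We split $E=V\oplus W$, where
$$V=\{\xi\in E:\xi_3=\dots=\xi_N\},\qquad W=\{\xi\in E:\xi_1=\xi_2=0\}.$$
On the plane $V$ consider the linear forms
$$r_1=\xi_1-\xi_2,\qquad r_2=\xi_2-\xi_3,\qquad r_3=\xi_3-\xi_1,$$
and write $r_k=\langle\nu_k,\cdot\rangle$ with $\nu_k\in V$. Level lines of $r_k$ will be called *$k$-lines*.

The $\nu_k$ sum to zero, and their mutual scalar products are $-1,-1,-1/M$. Hence the three lines $r_k=0$ divide $V$ into six acute sectors. We can therefore choose orthonormal coordinates $y=(y_1,y_2)$ in which their slopes $s_k=-\nu_{k1}/\nu_{k2}$ satisfy $s_3<0<s_1<s_2$.

Set $(M_1,M_2,M_3)=(1,M,M)$. The matrices $\nu_k^{\otimes2}$ form a basis of the symmetric matrices, so we can write
$$\operatorname{diag}(-1,1)=\sum_kM_k\,a_k\,\nu_k^{\otimes2}.\tag{5.1}$$
After a small rotation of the coordinates, the $a_k$ are distinct. Indeed, the difference of two coefficients in this basis is a nonzero linear functional. It vanishes on $\sum_kM_k\nu_k^{\otimes2}$, whose trace is positive, so it cannot also vanish on all traceless matrices.

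For $q>0$ define
$$\hat\tau=(q\tau_1^3,\ q^{-1}\tau_2^3),\qquad C_k(\tau)=\langle\nu_k,\hat\tau\rangle.$$
The cubic $C_k$ vanishes only at the slope $s_k^*=(q^2s_k)^{1/3}$. We fix $q$ so large that
$$s_3^*<0<s_1<s_2<s_1^*<s_2^*.\tag{5.2}$$

Given smooth functions $f=(f_1,f_2,f_3)$ of one variable, put
$$F=\sum_{k=1}^3f_k(r_k),\qquad S=\sum_{k=2}^3\frac{f_k(r_k)}{\nu_{k1}\nu_{k2}}.$$
Subscripts on $F$ and $S$ denote derivatives in $y$. We study the equation
$$\ddot y_1=-q^{-1}F_2\,\dot y_2^2,\qquad\ddot y_2=qF_1\,\dot y_1^2.\tag{5.3}$$
A closed curve $\gamma$ with signed curvature $\kappa$ is a geodesic of (5.3) exactly when
$$\mathcal Tf:=\sum_kf_k'(r_k)\,C_k(\tau)=\kappa\quad\text{on }\gamma.\tag{5.4}$$
This condition is linear in $f$. So are the functionals
$$J_0=\oint_\gamma\tau_1\tau_2(qF_1\tau_1-q^{-1}F_2\tau_2)\,ds,\qquad J_1=\oint_\gamma(F_2\tau_1-F_1\tau_2)\,ds,\qquad J_2=\oint_\gamma S_1\tau_1\,ds.$$
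When (5.4) holds, $J_0=\log\mu$. The other two functionals will govern the stability in Section 6.

We first choose the curve. Draw $V$ in an affine picture in which the slope $s_1$ is vertical and the slope $s_1^*$ is horizontal. Since $s_2$ lies between these two slopes and $s_3$ does not, we may assume that the 2-lines rise to the right and the 3-lines rise to the left.

Take an isosceles triangle with horizontal base. Choose it so tall that its lateral sides are steeper than the 2-lines and the 3-lines, and that $C_2,C_3$ do not vanish on their directions. Cut off a small neighbourhood of the apex along a 2-line. Then round the four corners by small strictly convex arcs, using a much smaller scale at the upper left corner than at the upper right one. The result is a smooth closed convex curve $\gamma$.

Let $\Sigma_0$ be the straight part of the base and $\Sigma_1$ the straight part of the cut. Let $\gamma^+$ be the part of $\gamma\setminus\Sigma_0$ lying vertically above the interior of $\Sigma_0$. Notice that $C_1(\tau)=0$ on $\Sigma_0$. The only other zero of $C_1(\tau)$ on $\gamma$ is the top point, which lies on the upper right rounding arc.

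**Lemma 5.1.** *Equation (5.4) has a smooth solution $f$.*

*Proof.* Call $Y\in\gamma$ *good* if every smooth function on $\gamma$ supported close enough to $Y$ is in the range of $\mathcal T$. If the $k$-line through $Y$ is not tangent to $\gamma$, it meets $\gamma$ transversally at exactly one other point $Y'$, which we call the $k$-partner of $Y$.

Suppose in addition that $C_k\ne0$ at $Y$. By a choice of $f_k'$ we can produce any function supported near $Y$, with an error supported near $Y'$. Thus $Y$ is good if $Y'$ is good, or if $C_k$ vanishes identically near $Y'$.

With $k=1$, this shows that all points of $\gamma^+$ other than the top point are good. The top point is then good as well, by using its 2-partner.

Near the left vertex of the base, all points of $\gamma$ have good 2-partners on the right lateral side. Hence they are good, except possibly for a single point of the rounding arc where $C_2=0$. At that point the slope is $s_2^*\notin\{s_1,s_1^*\}$. Its 1-partner is another point near the same vertex, so it is good too. The right vertex is treated in the same way with $k=3$.

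Thus every point of the support of $\kappa$ is good, and a partition of unity concludes the proof. ∎

Next we construct solutions of $\mathcal Tf=0$. Let $\bar r$ be the value of $r_2$ on $\Sigma_1$. Choose an open interval $I\ni\bar r$ such that the arc $\Lambda=\gamma\cap\{r_2\in I\}$ lies in $\gamma^+$ and stops just short of the top point. By the choice of the rounding scales, $I$ contains an open interval $I'$, away from $\bar r$, whose 2-lines join the straight left side to the strictly convex upper right arc.

For $g\in C_c^\infty(I)$, define $f[g]$, up to irrelevant constants, by
$$f_2'=g,\qquad f_3'=0,\qquad f_1'(r_1)=-g(r_2)\,C_2(\tau)/C_1(\tau)\quad\text{on }\Lambda,$$
with $f_1'=0$ outside $r_1(\Lambda)$. This makes sense because $r_1$ is a coordinate on $\gamma^+$. Since $C_1=0$ on $\Sigma_0$, we have $\mathcal Tf[g]=0$.

**Lemma 5.2.** *The map $g\mapsto(J_0,J_1,J_2)(f[g])$ sends $C_c^\infty(I')$ onto $\mathbb R^3$.*

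*Proof.* Put $K_{jk}(\tau)=C_j(\tau)\langle\nu_k,\tau\rangle$ for $j,k\in\{1,2\}$, and $\Delta=\det(\nu_1,\nu_2)$. The four $K_{jk}$, together with $\tau_1^2\tau_2^2$, form a basis of the homogeneous quartics.

On $\Lambda$ we have
$$\nabla F=\frac{\Delta\,g}{C_1}\,(-q^{-1}\tau_2^3,\ q\tau_1^3).$$
On $\Sigma_0$ the tangent is constant and $\nabla F=f_1'\nu_1$. So the base contributes to $J_0$ and $J_1$ constant multiples of $\int_\Lambda f_1'\,dr_1=-\int_\Lambda gK_{21}C_1^{-1}ds$. Since $dr_2=\langle\nu_2,\tau\rangle ds$, we obtain
$$J_i(f[g])=\int_\Lambda g(r_2)\,\frac{Q_i(\tau)}{K_{12}(\tau)}\,dr_2,$$
where, for some constants $k_0,k_1$,
$$Q_0=-\Delta\tau_1^2\tau_2^2+k_0K_{21},\qquad Q_1=\Delta\langle\hat\tau,\tau\rangle+k_1K_{21},\qquad Q_2=C_1\tau_1/\nu_{22}.$$

Suppose that $\sum_il_iJ_i$ vanishes for all $g\in C_c^\infty(I')$. Then $\sum_il_iQ_i/K_{12}$ takes equal values at the two ends of each chord with level in $I'$. At one end the tangent is fixed, while at the other it covers an open set of directions. Therefore $\sum_il_iQ_i$ is a constant multiple of $K_{12}$.

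The coefficient of $\tau_1^2\tau_2^2$ gives $l_0=0$. The coefficient of $K_{22}$ in $\langle\hat\tau,\tau\rangle$ is a diagonal entry of the inverse Gram matrix of $\nu_1,\nu_2$, so $l_1=0$. Finally, $\tau_1$ is not proportional to $\langle\nu_2,\tau\rangle$, so $l_2=0$. ∎

**Proposition 5.3.** *There is a family $f^\theta$, affine in $\theta\in\mathbb R$, for which $\gamma$ is a closed geodesic of (5.3) with $\mu=e^\theta$. For $\theta=0$ it has the following properties:*

- *(a) the multipliers of $\gamma$ are not real;*
- *(b) $J_1=J_2=-1$;*
- *(c) $S_{11}\tau_1^2<0$ at some point of $\gamma$;*
- *(d) $f_k'>0$ on $r_k(\gamma)$ for $k=1,2,3$.*

*Proof.* By the two lemmas, there is a solution $\bar f$ of (5.4) with $(J_0,J_1,J_2)=(0,-1,-1)$. Choose $g\in C_c^\infty(I)$ with $g(\bar r)=0$ and $g'(\bar r)\ne0$. By Lemma 5.2, we can correct $g$ inside $I'$ so that all $J_i(f[g])$ vanish. For every $K$, the triple $\bar f+Kf[g]$ then solves (5.4), with the same values of the $J_i$.

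Write nearby geodesics as normal graphs over $\gamma$ and linearize. We get a scalar periodic equation $\chi''=b_1\chi'+b_0\chi$, continuous in $K$, whose multipliers are those of $\gamma$. On the segment $\Sigma_1$, with unit normal $\tau^\perp$, the linearization of (5.4) gives
$$b_1=\sum_kf_k'\,\langle\nabla C_k(\tau),\tau^\perp\rangle,\qquad b_0=\sum_kf_k''\,\langle\nu_k,\tau^\perp\rangle\,C_k(\tau).$$
On $\Sigma_1$, the only nonzero first or second derivative of $f[g]$ is $f_2''=g'(\bar r)$. Also, $C_2\ne0$ there by (5.2). After possibly changing the sign of $g$, we therefore have $b_0=\bar b_0-cK$ on $\Sigma_1$, where $c>0$ and where $\bar b_0$ and $b_1$ do not depend on $K$.

By Sturm comparison, the number of zeros of any nontrivial solution on $\Sigma_1$ tends to infinity with $K$. So does the rotation number. Hence (a) holds for some arbitrarily large values of $K$.

The function $g$ vanishes at both ends of the interval $r_2(\Lambda)$ without vanishing identically on it. So $g'$ takes both signs there. On $\Lambda$ the slope lies between $s_1$ and $s_1^*$, so $\tau_1\ne0$. Since
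$$S_{11}=\frac{\nu_{21}}{\nu_{22}}f_2''+\frac{\nu_{31}}{\nu_{32}}f_3'',$$
property (c) holds for all large $K$. We fix $K$ satisfying (a) and (c).

Adding the same constant to all three $f_k'$ does not change $\nabla F$, because $\sum_k\nu_k=0$. It changes neither $S_{11}$ nor $J_2$, because $\oint\tau_1ds=0$. A large constant gives (d), and this defines $f^0$. Finally, set $f^\theta=f^0+\theta f[g_0]$, where $J_0(f[g_0])=1$. ∎

## 6 A stable periodic orbit of the averaged system

Fix $\bar x\in E^d$, and let the agents move from $\bar x$ parallel to the first coordinate axis. Such motions are invariant for (3.5). For $\xi,u\in E$, we write $B(\xi,u)$ for the operator (3.3) at the position $\bar x+(\xi,0,\dots,0)$ and the velocity $(u,0,\dots,0)$.

**Proposition 6.1.** *There exist $\bar x$ and a bounded smooth $\phi$, constant near $0$ and nonincreasing if $d\ge2$, such that the system*
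$$\dot\xi=p,\qquad\dot p=(I+B(\xi,p))p\tag{6.1}$$
*on $E\times E$ has a periodic orbit $\mathcal O$ on which $p\neq0$, with the following properties:*

1. *all eigenvalues of its linearized Poincaré map lie in the open unit disc;*
2. *along $\mathcal O$, the linear equation $\dot z=(I+B)z$ on $E$ has the simple multiplier $1$, and its other multipliers lie in the open unit disc.*

*Proof.* We first allow different pairs of agents to use different functions, and we return to a single $\phi$ in Step 5. Define $H(\xi)$ by assigning the coefficient

- $\phi_1(\xi_1-\xi_2)$ to the pair $(1,2)$;
- $\phi_2(\xi_2-\xi_j)$ to $(2,j)$, and $\phi_3(\xi_j-\xi_1)$ to $(1,j)$, for $j\ge3$;
- a constant $\phi_0$ to all remaining pairs.

For a large parameter $R$, set
$$\varepsilon=2Re^{-2R},\qquad\phi_k=\bar\phi_k+\frac{\varepsilon f_k^\theta}{M_k\nu_{k1}\nu_{k2}}.$$
The constants are determined by
$$\sum_kM_k\bar\phi_k\nu_k^{\otimes2}=\operatorname{diag}(-R,R)+\tfrac12(\log q)I,\qquad M\phi_0+\bar\phi_2+\bar\phi_3=\sigma R.$$
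Here $\sigma\in[\sigma_0,\sigma_0+1]$. By (5.1), $\bar\phi_k=Ra_k+O(1)$. We fix $\sigma_0\ge2$, independent of $R$, so that $\phi_0>1+\max_k\bar\phi_k$ for large $R$.

For $\xi\in V$, the operator $H(\xi)$ preserves $V$ and $W$, and
$$H|_V=\sum_kM_k\phi_k\nu_k^{\otimes2},\qquad H|_W=\zeta I,\qquad\zeta=\sigma R+\varepsilon S/M.$$
In the coordinates $y$ on $V$, we have
$$H_{12}=\varepsilon F,\qquad\partial_2H_{11}=\varepsilon F_1,\qquad\partial_1H_{22}=\varepsilon F_2.\tag{6.2}$$
We study the equation $\ddot\xi=\Gamma(\xi,\dot\xi)$, where $\Gamma(\xi,u)=B(\xi,u)u$. It leaves $V\times V$ invariant, and its restriction there does not depend on $\sigma$. Below, $o(1)$ refers to $R\to\infty$.

*Step 1: a closed geodesic in $V$.* Let $z_1<z_2$ be the eigenvalues of $H|_V$. They differ from $\mp R+\frac12\log q$ by $O(\varepsilon)$, and $\Pi_1,\Pi_2$ differ from the coordinate projections by $O(\varepsilon)$. These bounds hold locally uniformly, with all derivatives in $(y,\theta)$. By (3.3) and (3.4), the only nonzero coefficients on $V$ satisfy
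$$\varepsilon G(z_2,z_1,z_1)\to q,\qquad\varepsilon G(z_1,z_2,z_2)\to-q^{-1},\qquad G(z_2,z_2,z_1)=-G(z_1,z_1,z_2)\to2.$$
Thus the equation on $V$ converges to (5.3), locally with all derivatives.

By Proposition 5.3(a), $1$ is not a multiplier of $\gamma$. For large $R$ and small $\theta$, the implicit function theorem gives a closed geodesic near $\gamma$. Its value of $\log\mu$ converges to $\theta$ in $C^1$. Hence there is $\theta_R\to0$ at which
$$\mu=1,\qquad\partial_\theta\mu>0,\tag{6.3}$$
and the two multipliers in $V$ are not real. In Steps 2 and 3 we take $\theta=\theta_R$. The geodesic then carries a periodic solution $y(t)$, which we normalize to have maximal speed one.

*Step 2: stability in $V$.* The map $u'\mapsto B(\xi,u')u$ on $V$ has zero trace, because $G(a,b,a)=0$. Therefore the divergence of the vector field $(u,\Gamma)$ on $V\times V$ is $\operatorname{tr}B|_V$. By (6.2),
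$$\operatorname{tr}B|_V=2\varepsilon\bigl(F_2u_1-F_1u_2+o(1)\bigr),\qquad\oint\operatorname{tr}B|_V\,dt=2\varepsilon(J_1+o(1))<0.\tag{6.4}$$
The monodromy on $V\times V$ has two eigenvalues equal to $1$, which correspond to the phase and the speed. The other two are the multipliers of the geodesic. By Liouville's formula their product is less than one. Being complex conjugates, they both lie in the open unit disc.

*Step 3: stability in $W$.* This step is needed only for $N\ge4$. The linearized equation commutes with the permutations of the agents $3,\dots,N$. These fix $V$ and act on $W$ by the standard representation, which is absolutely irreducible. So the linearized equation splits, and on $W$ it has the form
$$\ddot w=\beta\dot w+\beta_0w\tag{6.5}$$
with scalar coefficients. By (3.4), $B(\xi,w)u$ has no component in $W$, and $B(\xi,u)|_W=\beta I$ with
$$\beta=\sum_{c=1}^2(\tanh\zeta-\tanh z_c)\,\zeta'[\Pi_cu].$$
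Since $\tanh\zeta\,d\zeta$ and $dS$ are exact,
$$\oint\beta\,dt=\frac\varepsilon M\Bigl(\oint(S_1dy_1-S_2dy_2)+o(1)\Bigr)=\frac{2\varepsilon}M(J_2+o(1))<0.\tag{6.6}$$

To compute $\beta_0$, consider the $W$-component of $\Gamma(\xi+hw,u)$, with $\xi,u\in V$ and $h\to0$. The eigenvalue $\zeta$ may split, and we let $\Pi_3$ be the total projection for the eigenvalues close to it. The following quantities vanish at $h=0$: the vector $\Pi_3u$, the vectors $\Pi_3H'[\Pi_cu]\Pi_bu$ for $b,c\le2$, and the $W$-components of $\Pi_1$ and $\Pi_2$. Hence each term of (3.3) contributes $O(h)$, and we may freeze the eigenvalues at $h=0$ with an error $O(h^2)$.

Both $H'$ and the derivatives of $\Pi_1,\Pi_2,\Pi_3$ are $O(\varepsilon)$. Moreover, $H$ is the Hessian of a sum of functions of the differences $\xi_i-\xi_j$. By the symmetry of fourth derivatives,
$$\langle w,H''[w,u']u''\rangle=\zeta''[u',u'']\,|w|^2\qquad(u',u''\in V).$$
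It follows that
$$\beta_0=\sum_{b,c=1}^2G(\zeta,z_b,z_c)\,\zeta''[\Pi_bu,\Pi_cu]+O(\varepsilon^2\max|G|),$$
where the maximum is over triples from $\{z_1,z_2,\zeta\}$.

Now $G_*:=G(\zeta,z_1,z_1)\asymp e^{2\sigma R}/R$. All other triples give $O(e^{2(\sigma-1)R})$, because $\sigma\ge2$ and
$$|G(a,b,c)|\le2e^{|a-b|-|b|}e^{|a-c|-|c|}.$$
Consequently,
$$\beta_0=\frac{\varepsilon G_*}M\bigl(S_{11}\dot y_1^2+o(1)\bigr),\qquad\varepsilon G_*\asymp e^{2(\sigma-1)R}.$$
By Proposition 5.3(c), the bracket is bounded above by a negative constant on a time interval of fixed length. It is bounded everywhere, and so is $\beta$. Sturm comparison shows that the rotation number of (6.5) is comparable to $e^{(\sigma-1)R}$.

For large $R$, the rotation number therefore takes different values at $\sigma_0$ and at $\sigma_0+1$. We fix such an $R$, and then a value of $\sigma$ for which (6.5) has nonreal multipliers. By (6.6), they lie in the open unit disc.

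*Step 4: the orbit $\mathcal O$.* At $\theta=\theta_R$, all multipliers of the closed geodesic in $E$ lie in the open unit disc. Consider also the equation $dz/ds=B(\xi,\tau)z$ along it. The velocity is a periodic solution of this equation, so its multipliers are
$$1,\qquad\exp\oint\operatorname{tr}B|_V\,dt,\qquad\exp\oint\beta\,dt\quad(N-3\text{ times}).$$
All but the first are less than one, by (6.4) and (6.6).

Now decrease $\theta$ slightly. The closed geodesic and these strict inequalities persist, and (6.3) gives $\mu<1$, with $\mu$ as close to $1$ as we wish. In terms of arclength, system (6.1) consists of (3.7) and
$$\frac{d|p|}{ds}=1+\langle\Gamma(\xi,\tau),\tau\rangle|p|.$$
Along the closed geodesic, this scalar linear equation has multiplier $\mu<1$. It therefore has a positive periodic solution, which defines $\mathcal O$. The Poincaré eigenvalues of $\mathcal O$ are $\mu$ and the multipliers of the geodesic. This proves (1).

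Integrating $d\log|p|$ shows that the period of $\mathcal O$ is $\log(1/\mu)$. So the multipliers of $\dot z=(I+B)z$ are those of $dz/ds=B(\xi,\tau)z$ divided by $\mu$. One of them is $1$, since $p$ is a solution. The others lie in the open unit disc when $\theta$ is close enough to $\theta_R$. This proves (2).

*Step 5: a single function of the distance.* The construction uses $\phi_k$ only on a compact interval $I_k$ slightly larger than $r_k(\gamma)$. Place the agents at three points $\bar x_1$, $\bar x_2$ and $\bar x_3=\dots=\bar x_N$, with distinct mutual distances, strictly decreasing first coordinates, and $\sum_i\bar x_i=0$. Then dilate this configuration by a large factor.

The three distances become diffeomorphic functions of $r_k\in I_k$, increasing for $k=1,2$ and decreasing for $k=3$. Their ranges are disjoint and avoid a neighbourhood of $0$. Hence there is a bounded smooth $\phi$ that reproduces $\phi_k$ on the $k$-th range and equals $\phi_0$ near $0$.

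If $d\ge2$, choose a nondegenerate triangle whose side lengths are in the order opposite to that of the numbers $a_k$. It can be rotated so that the first coordinates of its vertices decrease. For large $R$, the values of $\phi$ then decrease from each of the four ranges to the next. By Proposition 5.3(d), $\phi_k'$ has the sign of $\nu_{k1}\nu_{k2}$, which is negative for $k=1,2$ and positive for $k=3$. Thus $\phi'<0$ on each of the three ranges away from $0$, and $\phi$ has a bounded, smooth, nonincreasing extension. ∎

## 7 Proof of Theorem 2.1

Take $\phi$, $\bar x$ and $\mathcal O$ from Proposition 6.1. Set $\ell=\delta/4$, and define $\lambda$ by $\frac{N-1}N\lambda=\psi_0(0)+\delta/4$. We first use the influence function (3.2), which we now call $\tilde\psi$.

Let $\mathcal K$ be a compact neighbourhood of $\mathcal O$, viewed as an orbit of (3.5). We will choose small constants in the order $\delta_1$, $\delta_2$, $\delta_3$, $\delta_0$. Proposition 3.2 then provides $m$ and $h_0$.

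*Step 1: the step sizes.* Put $\bar\rho=\min\{\ell,\lambda^{-1}\log(1+h_0)\}$. Every interval on which $\alpha_\rho$ is constant has length at most $3\ell<\delta$. Define
$$h_{n+1}=\frac{e^{\lambda\rho_n}h_n}{1+h_n}.$$
If $h_n\ge e^{\lambda\rho_n}-1$, then
$$h_n\ge h_{n+1}\ge e^{\lambda\rho_n}-1\ge e^{\lambda\rho_{n+1}}-1.$$
By induction, every pair $(h_n,\rho_n)$ is admissible in Proposition 3.2. Passing to the limit in the recursion, and solving it for $\rho\equiv0$, we get
$$\lim_nh_n=e^{\lambda\lim_n\rho_n}-1,\qquad h_n=\frac1{n+h_0^{-1}}\ \text{ if }\rho\equiv0.\tag{7.1}$$
In all cases $h_{n+1}^{-1}\le h_n^{-1}+1$, so $\sum_nh_n=\infty$.

*Step 2: the solution stays near $\mathcal O$.* In this step $(x_n,v_n)$ denotes the state at the beginning of block $n$, and $Z(L(x_n))v_n=h_np_n$. Superscripts denote the $d$ components, and $\xi_n=x_n^1-\bar x^1$. Set
$$U_n=\operatorname{dist}\bigl((\xi_n,p_n^1),\mathcal O\bigr),\qquad U_n^\perp=\sum_{j\ge2}\bigl(|x_n^j-\bar x^j|+|p_n^j|\bigr).$$
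Let $\Omega$ consist of the data with $U_0<\delta_1$ and $U_0^\perp<\delta_3$, and with arbitrary mean position and velocity. This set is open, nonempty and independent of $\rho$.

By Proposition 6.1, there is $T_0$ such that the following hold for every time in $[T_0,T_0+1]$.

- Near $\mathcal O$, the flow of (6.1) divides the distance from $\mathcal O$ by at least $4$.
- Along $\mathcal O$, the flow of $\dot z=(I+B)z$ divides the norm of every exterior product $z\wedge z'$ by at least $4$.

The second assertion holds because the multipliers on $\bigwedge^2E$ are products of two multipliers on $E$, and the multiplier $1$ is simple.

Group the indices into consecutive windows, on each of which $\sum h_n\in[T_0,T_0+1]$. We claim that, at the beginning of every window,
$$U_n\le\delta_1,\qquad U_n^\perp\le\delta_2.\tag{7.2}$$
The constants $C$ below depend only on $\phi$, $\mathcal K$, $\mathcal O$ and $T_0$.

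Assume (7.2) for a given window and all previous ones. As long as the state is in $\mathcal K$, the components with $j\ge2$ obey the linear recursions (3.6) with bounded coefficients. So $U_n^\perp\le C\delta_2$ in this window. Hence $(\xi_n,p_n^1)$ follows the Euler scheme for (6.1), with an error at most $Ch_n(\delta_2+\delta_0)$ in each step.

By Gronwall's inequality, $(\xi_n,p_n^1)$ stays within $C\delta_1$ of a solution lying on $\mathcal O$. In particular, the state remains in $\mathcal K$, and $|p_n^1|$ is bounded below. At the end of the window,
$$U_n\le\delta_1/4+C(\delta_2+\delta_0)\le\delta_1.$$

It remains to control $U_n^\perp$. By (3.6), all components satisfy $p_{n+1}^j=(I+h_n\mathcal A_n)p_n^j$ with the same operator $\mathcal A_n$. The product of these factors over a window is within $C\delta_1$ of the flow of $\dot z=(I+B)z$ along $\mathcal O$. For small $\delta_1$, each window therefore reduces $|p_n^1\wedge p_n^j|$ by at least one half.

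Fix $j\ge2$ and write $p_n^j=\vartheta_np_n^1+w_n$ with $w_n\perp p_n^1$. Since $|w_n|\le C|p_n^1\wedge p_n^j|$, summing over all windows up to the present one gives
$$\sum_nh_n|w_n|\le C\delta_3.$$
From $p_{n+1}^j=\vartheta_np_{n+1}^1+(I+h_n\mathcal A_n)w_n$ and $w_n\perp p_n^1$, we obtain
$$|\vartheta_{n+1}-\vartheta_n|\le Ch_n|w_n|.$$
By (3.6), the increment of $x_n^j-\vartheta_nx_n^1$ is
$$h_n(I+\mathcal E_n)w_n-(\vartheta_{n+1}-\vartheta_n)x_{n+1}^1,$$
whose norm is also at most $Ch_n|w_n|$. As $|\vartheta_0|\le C\delta_3$ and $|w_n|\le C\delta_3$, it follows that $U_n^\perp\le C\delta_3\le\delta_2$. This proves (7.2) by induction.

*Step 3: the asymptotic behaviour.* We have shown that $x_n$ is bounded and that $|p_n|$ is bounded above and away from zero. Each block, with the repulsive interval after it, lasts between $P$ and $P+\bar\rho$. Therefore $d_X$ is bounded, uniformly in $\Omega$ and $\rho$, and $d_V(t)\asymp h_n$ during the $n$-th such interval. Conclusions (1)–(3) for $\tilde\psi$ now follow from (7.1).

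*Step 4: approximation of $\psi_0$.* We may assume $m$ so large that $\psi_0(0)<\tilde\psi<\psi_0(0)+\delta/2$. Choose $r_*>0$ such that $|\psi_0-\psi_0(0)|<\delta/2$ on $[0,2r_*]$.

Multiplying positions and velocities by $k>0$ turns our solutions into solutions for the influence function $\tilde\psi(\cdot/k)$, with the same weight. For small $k$, all of them satisfy $d_X\le r_*$. Let $\chi$ be a smooth nonincreasing cutoff, equal to $1$ on $[0,r_*]$ and to $0$ on $[2r_*,\infty)$, and set
$$\psi(r)=\chi(r)\,\tilde\psi(r/k)+(1-\chi(r))\,\psi_0(r).$$
This function is smooth and positive, and $\|\psi-\psi_0\|_\infty<\delta$. The rescaled solutions solve (2.1) with this $\psi$, so the theorem holds with the open set $k\Omega$.

Finally, if $d\ge2$ and $\psi_0$ is nonincreasing, then $\tilde\psi(\cdot/k)$ is nonincreasing and larger than $\psi_0$. Hence $\psi$ is nonincreasing. ∎

## References

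[1] M. Abate, F. Tovena, Poincaré–Bendixson theorems for meromorphic connections and holomorphic homogeneous vector fields, *J. Differential Equations* 251 (2011).

[2] B. Bonnet, É. Flayac, Consensus and flocking under communication failures for a class of Cucker–Smale systems, *Systems Control Lett.* 152 (2021).

[3] F. Bullo, Averaging and vibrational control of mechanical systems, *SIAM J. Control Optim.* 41 (2002).

[4] C. Cicolani, E. Continelli, C. Pignotti, First and second-order Cucker–Smale models with non-universal interaction, time delay and communication failures, arXiv:2407.06647.

[5] C. Cicolani, E. Continelli, C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.

[6] A. Cima, A. Gasull, V. Mañosa, Parrondo's dynamic paradox for the stability of non-hyperbolic fixed points, *Discrete Contin. Dyn. Syst.* 38 (2018).

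[7] E. A. Coddington, N. Levinson, *Theory of Ordinary Differential Equations*, McGraw-Hill, 1955.

[8] E. Continelli, C. Pignotti, Hegselmann–Krause and Cucker–Smale type models with attractive-repulsive interaction, arXiv:2311.13238.

[9] F. Cucker, S. Smale, Emergent behavior in flocks, *IEEE Trans. Automat. Control* 52 (2007).

[10] D. Fang, S.-Y. Ha, S. Jin, Emergent behaviors of the Cucker–Smale ensemble under attractive-repulsive couplings and Rayleigh frictions, arXiv:1808.03980.

[11] S.-Y. Ha, J.-G. Liu, A simple proof of the Cucker–Smale flocking dynamics and mean-field limit, *Commun. Math. Sci.* 7 (2009).

[12] R. Hegselmann, U. Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, *J. Artif. Soc. Soc. Simul.* 5 (2002).

[13] F. John, The Dirichlet problem for a hyperbolic equation, *Amer. J. Math.* 63 (1941).

[14] A. M. Nobili, Y. Qin, C. A. Avizzano, D. S. Bassett, F. Pasqualetti, Vibrational stabilization of complex network systems, arXiv:2308.05823.
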